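\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\N{\mathsf N}
\def\d{\,\mathrm d}
\def\e{\mathrm e}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cJ{\mathcal J}
\def\cL{\mathcal L}
\def\cN{\mathcal N}
\def\cV{\mathcal V}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The number of factors under Indian buffet priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether the Indian buffet process (IBP) and the convergent Indian buffet process (CIBP) recover the number $r$ of factors in a high-dimensional sparse factor model when their hyperparameters are fixed. Under sparsity and signal strength conditions, we show that they do so when $r\le2$, and for every $r$ when no oblique rotation of the loading matrix is substantially sparser. The posterior probability of a wrong count is then of exact order $p^{-\alpha}(\log p/n)^{1/4}$, where $n$ is the sample size, $p$ is the dimension, and $\alpha$ is zero for the IBP and positive for the CIBP. This holds for signals that exceed the minimax detection boundary by an arbitrarily slowly diverging factor. For every $r\ge3$ and every fixed choice of hyperparameters, however, there are loading matrices for which the posterior probability of overestimation tends to one. Moreover, no sequence of hyperparameters of polynomial size adapts to the unknown sparsity.
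\end{abstract}

\section{Introduction}

In this paper, we ask when an Indian buffet prior on the zero pattern of a loading matrix estimates the number of factors consistently. The IBP \cite{griffiths2005,thibaux2007} is a standard prior for this task \cite{knowles2011,rockova2016}. Under it, the expected number of factors grows with the dimension. Ohn \cite{ohn2022cibp} introduced the CIBP, under which this number stays bounded. In his simulations the IBP overestimates the number of factors more and more as the dimension grows, while the CIBP does not. His paper contains no result on the asymptotic behavior of the posterior.

The available theory does not cover these priors with fixed hyperparameters. Ro\v{c}kov\'a and George \cite{rockova2016} bound the posterior number of factors by a quantity much larger than the truth. Ohn and Kim \cite{ohn2022kim} prove consistency for an IBP whose hyperparameters depend on the true sparsity. Adaptive consistency has been obtained for other priors, with orthogonal columns \cite{gao2015} or with a support shared by all columns and a penalty on the product of sparsity and rank \cite{ohn2024}. It has remained unknown whether an IBP with fixed hyperparameters is consistent, whether the CIBP improves on it, and whether knowledge of the sparsity is necessary.

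We answer these three questions. First, both priors are consistent with any fixed hyperparameters for a large class of loading matrices, which includes typical matrices on any balanced zero pattern. For the IBP this contrasts with the inconsistency of Dirichlet process mixtures for the number of components \cite{miller2014}. Second, the CIBP reduces the order of the posterior error probability by exactly the factor $p^{-\alpha}$. Third, from three factors on, both priors fail for some loading matrices, and tuning that ignores the sparsity cannot remove the failure. The cause is that the sparsest factorization of a covariance matrix can have more columns than its rank.

\subsection{Spike and slab Indian buffet priors}

The data $Y=(Y_1,\dots,Y_n)\in\R^{p\times n}$ are modelled as independent draws from $\N(0,\Sigma)$, where $\Sigma=BB^\top+\sigma^2I$. The number of nonzero columns of $B$ is denoted by $K^+$. We fix a bounded, continuous and positive slab density $g$ on $\R$, such as a normal or Laplace density. Independently of $B$, the variance $\sigma^2$ has a fixed continuous and positive prior density on $(0,\infty)$.

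\begin{definition}[Spike and slab Indian buffet prior]\label{def:prior}
Let $\omega>0$, $\alpha\ge0$ and $\kappa\ge0$. With $\mathsf B$ the beta function, put
\[
w_m:=\omega\,\mathsf B(\alpha+m,\kappa+1+p-m),\qquad
\nu:=\sum_{\emptyset\ne T\subset[p]}w_{|T|}\,g_T,\qquad \Lambda:=\nu(\R^p),
\]
where $g_T$ is the law of a vector that vanishes outside $T$ and has independent entries with density $g$ on $T$. Draw $K^+\sim\mathsf{Poisson}(\Lambda)$, and then draw the columns of $B$ independently from $\nu/\Lambda$.
\end{definition}

For $\alpha>0$ and $\omega=\gamma/\mathsf B(\alpha,\kappa+1)$, the zero pattern follows $\mathsf{CIBP}(\gamma,\alpha,\kappa)$ up to the order of the columns \cite[Proposition 3.1]{ohn2022cibp}. For $\alpha=0$ it follows the two-parameter IBP.

\subsection{Organization}

Section~\ref{sec:cons} gives the consistency theorem and the exact error rate. Section~\ref{sec:incons} gives the inconsistency results. In Section~\ref{sec:random}, we verify the conditions for consistency for randomly generated loadings. The three theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} discusses what remains open.

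\subsection{Notation}

We write $[p]:=\{1,\dots,p\}$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_0$ counts nonzero entries. A subscript $J\subset[p]$ selects rows of a vector or a loading matrix, and the principal submatrix of a $p\times p$ matrix. Limits are taken as $n\to\infty$. We write $X_n\asymp_\P a_n$ if both $X_n/a_n$ and $a_n/X_n$ are bounded in probability under the true distribution $\P_0$.

\section{Consistency}\label{sec:cons}

\subsection{Assumptions}

The true covariance matrix is $\Sigma_0=B_0B_0^\top+\sigma_0^2I$, where $B_0\in\R^{p\times r}$ has rows $b_1,\dots,b_p$. The rank $r\ge1$ and the variance $\sigma_0^2>0$ are fixed and unknown, while $p$ and $B_0$ may depend on $n$. Let
\[
S:=\{j:b_j\ne0\},\qquad s:=|S|,\qquad d_0:=\|B_0\|_0,
\]
and let $M>1$ be an arbitrary constant.

\begin{assumption}\label{as:dim}
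We have $p\ge n^{1/M}$, $s\le p^{1-1/M}$ and $s^2\log^5p=o(n)$.
\end{assumption}

\begin{assumption}\label{as:signal}
There is $\lambda=\lambda_n\le Ms$ such that
\[
B_0^\top B_0\succeq\lambda I,\qquad \max_j|b_j|^2\le \frac{M\lambda}{s},\qquad \frac{\lambda}{\sqrt{s\log p/n}}\to\infty .
\]
\end{assumption}

The minimax boundary for rank detection in this model is $\sqrt{s\log(\e p/s)/n}$ \cite{cai2015}. Assumption~\ref{as:signal} therefore covers signals from just above this boundary up to loadings of order one.

The matrix $B_0$ is identified only up to rotation, so we need to say which rotation defines $d_0$.

\begin{definition}[Sparsest loading matrices]\label{def:sparsest}
Let $\eta,\delta>0$. We call $B_0$ \emph{orthogonally $(\eta,\delta)$-sparsest} if
\begin{equation}\label{eq:sparsest}
\|B_0Q-X\|_F<\delta\sqrt\lambda\quad\Longrightarrow\quad\|X\|_0>d_0-\eta s
\end{equation}
for all $X\in\R^{p\times r}$ and all orthogonal $Q\in\R^{r\times r}$. We call it \emph{obliquely $(\eta,\delta)$-sparsest} if \eqref{eq:sparsest} holds for all $Q$ whose singular values are at least one.
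\end{definition}

The orthogonal condition says that $B_0$ is nearly the sparsest of its rotations, and that this remains true when small entries are discarded. It is a condition of beta-min type, although it allows a small fraction of the nonzero loadings to be arbitrarily small. The oblique condition adds that allowing correlated factors would not give a substantially sparser loading matrix.

\subsection{Posterior distribution of the number of factors}

\begin{theorem}\label{thm:cons}
Fix $r$, $M$, $\sigma_0$ and any hyperparameters $\omega>0$, $\alpha\ge0$, $\kappa\ge0$. There is $\eta_0>0$ such that the following holds for all fixed $\eta\in(0,\eta_0]$ and $\delta>0$. Suppose that Assumptions~\ref{as:dim} and~\ref{as:signal} hold, that $s\ge1/\eta$, and that either
\begin{enumerate}
\item[(a)] $r\le2$ and $B_0$ is orthogonally $(\eta,\delta)$-sparsest, or
\item[(b)] $B_0$ is obliquely $(\eta,\delta)$-sparsest.
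\end{enumerate}
Then
\begin{equation}\label{eq:rate}
\Pi(K^+\ne r\mid Y)\asymp_\P p^{-\alpha}\Big(\frac{\log p}{n}\Big)^{1/4},
\end{equation}
and $\Pi(K^+=r+1\mid Y)$ has the same order.
\end{theorem}

The prior uses no knowledge of $r$, $s$, $\lambda$ or $\sigma_0$, and its hyperparameters do not depend on $n$ or $p$. The order in \eqref{eq:rate} increases with $p$ for the IBP and decreases polynomially in $p$ for the CIBP. This agrees with the pattern in the simulations of \cite{ohn2022cibp}.

A bound based only on the prior tail of $K^+$ would need each additional column to cost a factor $\e^{-Cs\log p}$, and this is why a dependence on $s$ enters the hyperparameters. Here an additional column costs only a power of $p$. Our proof first compares prior volumes, in the spirit of the analysis of overfitted mixtures in \cite{rousseau2011}, to show that exactly $r$ columns are large. It then uses the rotation invariance of a Gaussian sample to express the effect of any further column as a shift of a single observation.

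\section{Inconsistency}\label{sec:incons}

In this section, we show that the restriction $r\le2$ in Theorem~\ref{thm:cons}(a) is sharp.

\subsection{Sparse factorizations with too many columns}

The next theorem shows that the posterior prefers a sparser factorization even when it has more columns. The hyperparameters may now depend on $n$.

\begin{theorem}\label{thm:over}
Fix $r$, $M$, $\sigma_0$, $\eta\in(0,1/2]$ and $\delta>0$. There is a constant $s_1$, not depending on the hyperparameters, such that the following holds. Suppose that Assumptions~\ref{as:dim} and~\ref{as:signal} hold, that $s\ge s_1$, and that $B_0$ is orthogonally $(\eta,\delta)$-sparsest. Suppose also that $B_0B_0^\top=B_*B_*^\top$, where $B_*$ has $r+1$ nonzero columns and $\|B_*\|_0\le d_0-2\eta s$. If
\begin{equation}\label{eq:hyper}
\kappa\le p^M,\qquad \Lambda\le p,\qquad \frac{\alpha p}{\kappa+p}\le3s,\qquad w_1\ge p^{-\eta s/(2M)},
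\end{equation}
then $\Pi(K^+>r\mid Y)\to1$ in probability.
\end{theorem}

Representing correlated factors by a larger number of orthogonal factors is classical in psychometrics \cite{schmid1957}. We need an example in which the wider representation is strictly sparser.

\begin{proposition}\label{prop:example}
For every $r\ge3$ there is a matrix $A_*$ of rank $r$ with $r+1$ nonzero columns such that every matrix $A$ with $r$ columns and $AA^\top=A_*A_*^\top$ satisfies $\|A\|_0>\|A_*\|_0$.
\end{proposition}

\begin{proof}
For $r=3$, take
\[
A_*=\begin{pmatrix}1&-1&0&0\\1&0&-1&0\\0&1&-1&0\\2&0&0&-1\\0&2&0&-1\\0&0&2&-1\end{pmatrix},
\]
which has $12$ nonzero entries and kernel spanned by $(1,1,1,2)$. The columns of $A$ are $A_*q$, where $q$ runs through an orthonormal basis of the orthogonal complement of this kernel. Regard $f=(q_1,q_2,q_3,q_4/2)$ as a random variable on four points with probabilities $(1,1,1,4)/7$. The three variables obtained in this way are centered, nonconstant and uncorrelated. The zeros of $A_*q$ correspond to the pairs $i<j$ with $f_i=f_j$. There are at most three such pairs, and at most one unless $f$ takes only two values.

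Two uncorrelated two-valued variables would give two independent nontrivial events. This would mean $7x=ab$ for integers $x$ and $1\le a,b\le6$, which is impossible. Hence $A$ has at most $3+1+1$ zeros, and $\|A\|_0\ge13$.

For $r>3$, append $r-3$ diagonal blocks, each a column of seven ones. In $A$, the seven rows of such a block are equal and are orthogonal to all other rows. If the rows of some appended block have at least two nonzero entries, then $\|A\|_0\ge6+7(r-3)+7$. Otherwise these blocks occupy $r-3$ distinct columns on which the first six rows vanish, and the case $r=3$ applies. In both cases $\|A\|_0\ge13+7(r-3)>\|A_*\|_0$.
\end{proof}

Choose $A$ in Proposition~\ref{prop:example} with the fewest nonzero entries, and let $s_0$ be its number of rows. Let $B^{[k]}$ consist of $k$ copies of $A$ stacked on top of $p-ks_0$ zero rows, scaled so that its smallest singular value is one. Under Assumption~\ref{as:dim}, it satisfies Assumption~\ref{as:signal} with $\lambda=1$ and a constant $M$ depending only on $A$.

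The $\|A\|_0$-th largest absolute entry of $AQ$ is a positive continuous function of the orthogonal matrix $Q$, so it is bounded away from zero. Hence for every $\eta>0$ there is $\delta>0$ such that $B^{[k]}$ is orthogonally $(\eta,\delta)$-sparsest for all $k$. Stacking $A_*$ in place of $A$ saves at least $k=s/s_0$ entries, so Theorem~\ref{thm:over} applies with $\eta=1/(2s_0)$. For fixed hyperparameters we have $w_1\asymp p^{-1-\alpha}$ and $\Lambda=O(\log p)$, and \eqref{eq:hyper} holds once $k$ is large. This proves the following.

\begin{corollary}\label{cor:fixed}
Let $r\ge3$, $p\ge n$ and $\log^5p=o(n)$. For every IBP or CIBP prior with fixed hyperparameters and every sufficiently large fixed $k$, we have $\Pi(K^+>r\mid Y)\to1$ in probability when $B_0=B^{[k]}$.
\end{corollary}

\subsection{Impossibility of adaptation}

One may try to prevent this overestimation by making columns more expensive as $n$ grows. The next theorem shows that the posterior then misses factors far above the detection boundary.

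\begin{theorem}\label{thm:noadapt}
Let $r\ge3$ and $n\le p\le n^M$. Let $B'=B^{[k]}$ with $k=\lfloor n^{2/5}\rfloor$. Let $B''$ be $n^{-1/6}$ times any fixed matrix with $r$ linearly independent columns, padded with zero rows. For every sequence of hyperparameters with $\alpha,\kappa\le p^M$ and $\Lambda\le p$,
\[
\min_{B_0\in\{B',B''\}}\E_0\,\Pi(K^+=r\mid Y)\to0 .
\]
\end{theorem}

The mass parameter $\omega$ may tend to zero at any speed. The condition $\Lambda\le p$ says only that the prior mean of the number of factors does not exceed the number of variables. Both $B'$ and $B''$ satisfy the conditions under which the prior of \cite{ohn2024} is consistent, so the obstruction comes from the Indian buffet prior. Thus some dependence of the hyperparameters on the truth, as in \cite{ohn2022kim}, cannot be avoided within this family.

\section{Application to random loading matrices}\label{sec:random}

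In this section, we show that the oblique condition is typical on any zero pattern whose columns have comparable sizes. This covers disjoint blocks, overlapping blocks, and the design of \cite{ohn2022cibp} in which all columns have the same support.

\begin{proposition}\label{prop:random}
Let Assumption~\ref{as:dim} hold with $s\to\infty$. Let $S_1,\dots,S_r$ be any sets with union $S$ and $\liminf\min_i|S_i|/s>0$. Fill the positions $S_i$ in column $i$ of $B_0$ with independent draws from a fixed bounded density with compact support and mean zero. Multiply the matrix by a number $a_n\in(0,1]$ such that $sa_n^2/\sqrt{s\log p/n}\to\infty$. Then for $M$ large enough and every $\eta>0$, there is $\delta>0$ such that, with probability tending to one, $B_0$ satisfies Assumption~\ref{as:signal} and is obliquely $(\eta,\delta)$-sparsest. In particular, \eqref{eq:rate} holds.
\end{proposition}

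\begin{proof}
The law of large numbers gives Assumption~\ref{as:signal} with $\lambda$ a constant multiple of $sa_n^2$. Since \eqref{eq:sparsest} is scale invariant, we may take $a_n=1$.

If $j\in S_i$ and $q\in\R^r$ has $|q_i|\ge1/(2r)$, then $\P(|b_j^\top q|\le x)\le Cx$. Slabs in $\R^r$ form a Vapnik--Chervonenkis class, so the uniform law of large numbers applies. For a small fixed $x>0$, with probability tending to one, we therefore have
\[
\#\{j\in S_i:|b_j^\top q|\le x\}\le\eta s/(2r)\quad\text{for all such $i$ and $q$.}
\]
Let $Q$ have all singular values at least one. Setting its entries of modulus less than $1/(2r)$ to zero leaves it invertible. Hence there is a permutation $\pi$ with $|Q_{i,\pi(i)}|\ge1/(2r)$ for all $i$. It follows that at least $d_0-\eta s/2$ entries of $B_0Q$ exceed $x$ in modulus. Every $X$ with $\|X\|_0\le d_0-\eta s$ is thus at distance at least $x\sqrt{\eta s/2}$ from $B_0Q$.
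\end{proof}

\section{Proofs for Sections~\ref{sec:cons} and~\ref{sec:incons}}\label{sec:proofs}

\subsection{Preliminary lemmas}

By rescaling the data and the prior, we may assume that $\sigma_0=1$. Constants $C,C_1,C_2,\dots$ do not depend on $n$, $\eta$ or $\delta$, and they depend on the hyperparameters only in Section~\ref{sec:proofcons}. Terms $o(\cdot)$ may depend on $\eta$ and $\delta$. All inequalities are for large $n$. Put
\[
L:=\log p,\qquad \epsilon:=\sqrt{sL/n},\qquad \rho:=\{n(\lambda\wedge1)\}^{-1/2},
\]
so that $\epsilon=o(\lambda\wedge1)$, $\log(p/s)\ge L/M$ and $\log(1/\rho)\le ML$. Define
\[
H:=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I,\qquad \widehat H:=n^{-1}\Sigma_0^{-1/2}YY^\top\Sigma_0^{-1/2}-I .
\]

We use three standard facts.
\begin{enumerate}
\item[(F1)] The singular values of an $N\times m$ standard Gaussian matrix with $m\le N$ lie within $\sqrt m+x$ of $\sqrt N$ with probability at least $1-2\e^{-x^2/2}$ \cite{davidson2001}. Also, $\P(|\chi_N^2/N-1|\ge x)\le2\e^{-Nx^2/8}$ for $0\le x\le1$.
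\item[(F2)] A vector of $m$ independent draws from $g$ lies in a given ball of radius $a$ with probability at most $(Ca/\sqrt m)^m$.
\item[(F3)] Let $\ell(\Sigma)$ be the likelihood ratio of $\Sigma$ to $\Sigma_0$ for the whole sample, and let $\mu$ be a finite measure. If $\|H\|_F\le a\le1/2$ on a set $\cF$ and $na^2\to\infty$, then $\int\ell\d\mu\ge\mu(\cF)\e^{-Cna^2}$ with probability tending to one. This is \cite[Lemma 8.1]{ghosal2000}, since the first two moments of the log likelihood ratio of one observation are $O(\|H\|_F^2)$.
\end{enumerate}

We take $\mu:=\e^{\Lambda}\Pi$. This is the product of $\sum_K\nu^{\otimes K}/K!$ and the prior of $\sigma^2$. Suppose that $\int\ell\d\mu\ge z$ with probability tending to one and that $\P_0(\cE)\to1$. Then Fubini's theorem and Markov's inequality give
\begin{equation}\label{eq:basic}
\Pi(\cF\mid Y)=O_\P\Big(z^{-1}\int_\cF\P_\Sigma(\cE)\d\mu\Big).
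\end{equation}
We also use the identity
\begin{equation}\label{eq:ratio}
\frac{w_{m+1}}{w_m}=\frac{\alpha+m}{\kappa+p-m}.
\end{equation}

\begin{lemma}\label{lem:evidence}
Let $B_*B_*^\top=B_0B_0^\top$, where $B_*$ has at most $r+1$ columns, with supports of sizes $m_k\ge1$. With probability tending to one,
\[
\int\ell\d\mu\ge\rho^{\|B_*\|_0}\,\e^{-C(s+L)}\prod_kw_{m_k}.
\]
\end{lemma}

\begin{proof}
Let $\cF$ consist of the parameters with $1\le\sigma^2\le1+(np)^{-1/2}$ and $B=B_*+\Delta$, where $\Delta$ is supported on the pattern of $B_*$ and has entries of modulus at most $\rho$. Since $\|\Sigma_0^{-1/2}B_*\|^2\le C(\lambda\wedge1)$, on $\cF$ we have
\[
\|H\|_F\le C\sqrt{\lambda\wedge1}\,\|\Delta\|_F+\|\Delta\|_F^2+n^{-1/2}\le C\sqrt{s/n}.
\]
The entries of $B_*$ are bounded, so $\mu(\cF)\ge\rho^{\|B_*\|_0}\e^{-C(s+L)}\prod_kw_{m_k}$. Apply (F3) with $na^2=C(s+L)$.
\end{proof}

Let $\cJ:=\{J\supset S:|J\setminus S|\le\sqrt{sn}\}$, and define
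\[
e_t(J):=\sqrt{\frac{(t+|J\setminus S|)L}{n}},\qquad
\cN(t):=\big\{\|H_J\|\le20\,e_t(J)\text{ for all }J\in\cJ\big\}.
\]
For $J\in\cJ$, the matrix $H_J$ depends only on $\Sigma_J$. Assumption~\ref{as:dim} gives $sL=o(\sqrt{sn})$, and $e_t(J)\to0$ uniformly over $\cJ$ when $t=O(s)$.

\begin{lemma}\label{lem:test}
If $1\vee(s/L)\le t=O(s)$, there is an event $\cE$ with $\P_0(\cE)\to1$ and $\P_\Sigma(\cE)\le\e^{-tL}$ for all $\Sigma\notin\cN(t)$.
\end{lemma}

\begin{proof}
Let $\cE:=\{\|\widehat H_J\|\le9e_t(J)\text{ for all }J\in\cJ\}$. There are at most $p^l$ sets with $|J\setminus S|=l$, and each has $|J|\le(t+l)L$. By (F1) with $x^2=4(t+l)L$, we get $\P_0(\cE^c)\le\sum_l2p^{-2t-l}\to0$.

If $\Sigma\notin\cN(t)$, choose $J$ and a unit vector $u$ with $|u^\top H_Ju|>20e_t(J)$. Under $\Sigma$, the variable $1+u^\top\widehat H_Ju$ is distributed as $(1+u^\top H_Ju)\chi_n^2/n$. On $\cE$ this forces $|\chi^2_n/n-1|\ge5e_t(J)$, and (F1) applies.
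\end{proof}

Let $I_0$ be the interval centered at zero with $g$-probability $1/2$.

\begin{lemma}\label{lem:weight}
Let $T\subset S$ have size $m\ge1$. The columns whose support meets $S$ in $T$, and whose entries outside $S$ lie in $I_0$, have $\nu$-measure
\[
\widetilde w_m\le w_m\exp\{m+\alpha p/(\kappa+p)\}.
\]
\end{lemma}

\begin{proof}
We have $\widetilde w_m=\sum_l\binom{p-s}{l}2^{-l}w_{m+l}$. Put $y:=p/(\kappa+p)$. By \eqref{eq:ratio}, the ratio of term $l+1$ to term $l$ is at most $(y/2)(\alpha+m+l)/(l+1)$. Hence $\widetilde w_m\le w_m(1-y/2)^{-\alpha-m}\le w_m\e^{y(\alpha+m)}$.
\end{proof}

Let $P$ be the orthogonal projection onto the column space of $B_0$, let $P^\perp:=I-P$, and let $B_0^+:=(B_0^\top B_0)^{-1}B_0^\top$. We identify $\R^J$ with a subspace of $\R^p$. For a matrix $X$ with rows indexed by $S$, write $Q:=B_0^+X$, with columns $q_k$. Thus $X=B_0Q+P^\perp X$.

Call $X$ \emph{close} if, for some $\sigma^2$ with $|\sigma^2-1|\le C\epsilon$, the matrix $\Sigma_S=XX^\top+\sigma^2I$ satisfies $\|H_S\|\le C\epsilon$. On $\R^S$ we have
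\[
XX^\top-B_0B_0^\top=\Sigma_{0,S}^{1/2}H_S\Sigma_{0,S}^{1/2}+(1-\sigma^2)I .
\]
Multiply this identity on both sides by $P^\perp$ or $B_0^+$, and use $\|B_0^+\Sigma_0^{1/2}\|^2\le2/(\lambda\wedge1)$. Every close $X$ then satisfies
\begin{equation}\label{eq:close}
\|P^\perp X\|^2\le C\epsilon=o(\lambda),\qquad QQ^\top=I+o(1),\qquad \|P^\perp XQ^\top\|_F\le C\rho\sqrt{sL}.
\end{equation}

Call a set $E$ of nonzero positions of $X$ \emph{$\delta_1$-regular} if, for each row $j$ and all real numbers $x_k$,
\[
\Big|\sum_{k:(j,k)\in E}x_kq_k\Big|^2\ge\delta_1^2\sum_{k:(j,k)\in E}x_k^2 .
\]

\begin{lemma}\label{lem:volume}
Let $X$ have independent entries with density $g$ on a given pattern, and let $\cL$ be a given set of at most $C$ columns. Fix $\delta_1>0$ and let $D\ge s/2$. The probability that $X$ is close and has a $\delta_1$-regular set of at least $D$ positions in the columns $\cL$ is at most $\rho^D\e^{CL+o(sL)}$, uniformly over patterns.
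\end{lemma}

\begin{proof}
On this event $\|Q\|\le2$ and $\|X\|\le C\sqrt s$. Approximate $Q_\cL$ within $1/n$ by a point $\widetilde Q$ of a fixed net of size $\e^{CL}$; here the subscript $\cL$ selects columns. By \eqref{eq:close} and $\rho\ge n^{-1/2}$,
\begin{equation}\label{eq:affine}
\big\|X_\cL\widetilde Q^\top-B_0\widetilde Q\widetilde Q^\top+P^\perp X_{\cL^c}Q_{\cL^c}^\top\big\|_F\le C\rho\sqrt{sL}.
\end{equation}
The regular set $E$ is $(\delta_1/2)$-regular with respect to $\widetilde Q$. There are at most $\e^{CL}2^{Cs}$ such pairs $(\widetilde Q,E)$.

Fix one pair and condition on all entries outside $E$. The matrix in \eqref{eq:affine} is an affine function of the entries in $E$, and this function multiplies distances by at least $\delta_1/2$. These entries must therefore lie in a fixed ball of radius $C\rho\sqrt{sL}/\delta_1$. Since $s/2\le D\le|E|\le Cs$, (F2) bounds the probability by $(C\rho\sqrt L/\delta_1)^{|E|}\le\rho^D\e^{o(sL)}$. A union bound completes the proof.
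\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{sec:proofcons}

The hyperparameters are now fixed. We have
\[
\Lambda=\omega\int_0^1\theta^{\alpha-1}(1-\theta)^\kappa\{1-(1-\theta)^p\}\d\theta\le CL.
\]
From $w_1\asymp p^{-1-\alpha}$ and \eqref{eq:ratio},
\begin{equation}\label{eq:wm}
C^{-m}m!\,p^{-m-\alpha}\le w_m\le C^mm!\,p^{-m-\alpha},\qquad1\le m\le p/2 .
\end{equation}
Since $m!\ge s^m\e^{-s}$, Lemma~\ref{lem:evidence} with $B_*=B_0$ allows us to use \eqref{eq:basic} with
\[
z:=(s\rho/p)^{d_0}\e^{-C(s+L)}\ge\e^{-CsL}.
\]
Call a set \emph{negligible} if its posterior probability is $O_\P(p^{-\alpha-M})$. This is of smaller order than \eqref{eq:rate}.

\paragraph{Step 1: A first localization.}
By Lemma~\ref{lem:test}, the complement of $\cN(C_1s)$ is negligible for $C_1$ large. So is $\{K^+>C_2sL\}$ for $C_2$ large, because $\mu(K^+>k)\le\e^{\e\Lambda-k}$.

Let $d:=\lceil C_3sL\rceil$. Given a pattern with more than $d$ entries, select $d$ of them, and let $J\in\cJ$ be the union of their rows and $S$. On $\cN(C_1s)\cap\{K^+\le C_2sL\}$, the matrix $B_JB_J^\top\preceq2\Sigma_{0,J}$ has rank at most $K^+$. Hence
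\[
\|B_J\|_F^2\le2(K^++\|B_0\|_F^2)\le CsL.
\]
By (F2), this has conditional prior probability at most $\e^{-d}$ when $C_3$ is large. Thus $\{\|B\|_0>d\}$ is negligible.

Next consider the average of the $Y_{ji}^2$ over all $i\in[n]$ and $j\notin J$. By (F1) and a union bound, with probability tending to one it is within $C\sqrt{dL/(np)}$ of one for every $J\supset S$ with $|J\setminus S|\le d$. Under a parameter with $\|B\|_0\le d$, one of these averages is distributed as $\sigma^2\chi^2_N/N$ with $N\ge np/2$. The event just described then has probability at most $\e^{-dL}$ unless
\[
|\sigma^2-1|\le\epsilon_\sigma:=CL\sqrt{s/(np)}.
\]
Note that $\epsilon_\sigma=o((nL)^{-1/2})$. We conclude that the complement of
\[
\cG_1:=\cN(C_1s)\cap\{\|B\|_0\le d,\ |\sigma^2-1|\le\epsilon_\sigma\}
\]
is negligible.

Let $X$ be $B_S$ with its zero columns deleted. On $\cG_1$ it is close. Moreover $\Sigma_{jj}-\sigma^2=o(1)$ uniformly over $j\notin S$, so all entries of $B$ outside $S$ lie in $I_0$. Lemma~\ref{lem:weight} and \eqref{eq:wm} give $\binom sm\widetilde w_m\le(Cs/p)^m$. The columns that vanish on $S$ contribute a factor of at most $\e^\Lambda$ to $\mu$. Summing over the compositions of $D$, we obtain
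\begin{equation}\label{eq:patterns}
\mu\big(\|X\|_0=D,\text{ all entries outside $S$ lie in }I_0\big)\le\e^{CL}(Cs/p)^D .
\end{equation}
Under this restriction of $\mu$, the entries of $X$ given its pattern are still independent with density $g$. By \eqref{eq:patterns}, the complement of $\cG_2:=\cG_1\cap\{\|X\|_0\le C_4s\}$ is negligible for $C_4$ large.

\paragraph{Step 2: The structure of $X$.}
Assumption~\ref{as:signal} and the Cauchy--Schwarz inequality give, for every vector $v$,
\begin{equation}\label{eq:incoh}
|Pv|^2\le\frac{M\|v_S\|_0}{s}|v_S|^2,\qquad\text{so that}\qquad |v|^2\le2|P^\perp v|^2\ \text{ if }\|v_S\|_0\le\frac s{2M}.
\end{equation}
Let $\cL$ be the set of columns of $X$ with more than $s/(2M)$ nonzero entries. On $\cG_2$ we have $|\cL|\le C$.

\begin{lemma}\label{lem:structure}
Let $\eta\le1/44$. There is a fixed $\delta_1>0$ such that, on $\cG_2$, the columns $\cL$ contain a $\delta_1$-regular set of at least $d_0-4\eta s$ positions. Moreover, either some $r$ columns of $X$ contain more than $d_0-\eta s$ nonzero entries, or $\|X\|_0\ge d_0+s/4$.
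\end{lemma}

\begin{proof}
By \eqref{eq:close} and \eqref{eq:incoh}, a column $k\notin\cL$ with $m_k$ nonzero entries has $|q_k|^2\le C\epsilon m_k/(s\lambda)$. These bounds sum to $o(1)$, so $Q_\cL Q_\cL^\top=I+o(1)$. By the Cauchy--Binet formula, some $r$ columns in $\cL$, say the first $r$, form a matrix $X_1$ such that $Q_1:=B_0^+X_1$ has smallest singular value at least $1/C$. The nonzero positions of $X_1$ are therefore $(1/C)$-regular. Also $\|X_1-B_0Q_1\|_F=o(\sqrt\lambda)$.

Under (b), applying \eqref{eq:sparsest} to $CQ_1$ and $CX_1$ gives $\|X_1\|_0>d_0-\eta s$, and we are done. For $r=1$, conditions (a) and (b) coincide.

It remains to treat (a) with $r=2$. Let $\varphi$ be the absolute cosine of the angle between $q_1$ and $q_2$. If $\varphi\le\delta/(4\sqrt M)$, then $(q_1/|q_1|,q_2/|q_2|)$ is within $2\varphi$ of an orthogonal matrix in Frobenius norm. Since $\|B_0\|\le\sqrt{M\lambda}$, \eqref{eq:sparsest} again gives $\|X_1\|_0>d_0-\eta s$.

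Suppose that $\varphi>\delta/(4\sqrt M)$, and take unit vectors $n_1\perp q_1$ and $n_2\perp q_2$. Then
\[
\Big|\sum_{k\in\cL}(n_1^\top q_k)(n_2^\top q_k)\Big|=\varphi+o(1),
\]
and the terms $k=1,2$ vanish. Hence $\cL$ contains a third column such that every pair from $q_1,q_2,q_3$ has smallest singular value at least some fixed $\delta_1>0$.

Fewer than $\eta s$ rows $j\in S$ have $|b_j|^2<\delta^2\lambda/s$. This follows from \eqref{eq:sparsest} on setting these rows of $B_0$ to zero. If any other row of $X$ has two zeros in the first three columns, it contributes at least $\delta_1^2\delta^2\lambda/s$ to the squared norms of those columns of $P^\perp X$. By \eqref{eq:close}, there are $o(s)$ such rows. Thus all but $2\eta s$ rows have at least two nonzero entries in the first three columns. Choosing two in each row gives a regular set of size at least $2s-4\eta s\ge d_0-4\eta s$.

Relabel the three columns so that their numbers of zeros in $S$ are $a_1\ge a_2\ge a_3$. Then $a_1+a_2+a_3\le s+4\eta s$. Take an orthogonal matrix with columns $q_1/|q_1|$ and $q^\perp$, and compare it in \eqref{eq:sparsest} with $(x_1/|q_1|,B_0q^\perp)$, where $x_1$ is the first column of $X$. This gives $2s-a_1>d_0-\eta s$. Therefore
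\[
\|X\|_0\ge(2s-a_1)+s-a_2-a_3\ge d_0-\eta s+s-\tfrac23(s+4\eta s)\ge d_0+s/4.\qedhere
\]
\end{proof}

\paragraph{Step 3: A sharper localization.}
Combine \eqref{eq:patterns} with Lemmas~\ref{lem:volume} and~\ref{lem:structure}. Since $\eta s\ge1$, for $D\le C_4s$ we get
\[
z^{-1}\mu(\cG_2\cap\{\|X\|_0=D\})\le(s/p)^{D-d_0}\rho^{-4\eta s}\e^{CL+o(sL)}\le(s/p)^{D-d_0}\e^{C\eta sL}.
\]
The left side vanishes for $D<d_0-4\eta s$. This has two consequences. First, $\{\|X\|_0>d_0+C_5\eta s\}$ is negligible for $C_5$ large. Second, $\mu(\cG_2)\le z\e^{C\eta sL}$. By Lemma~\ref{lem:test}, the set $\cG_2\setminus\cN(t)$ is then negligible for
\[
t:=C_6\eta s,
\]
where $C_6\ge C_5+1$ is large. So the complement of
\[
\cG_3:=\cG_2\cap\cN(t)\cap\{\|X\|_0\le d_0+C_5\eta s\}
\]
is negligible.

Take $\eta_0\le1/44$ so small that $C_5\eta<1/4$ and $t\le s/(2M)$. On $\cG_3$, the first alternative in Lemma~\ref{lem:structure} holds. Thus $K^+\ge r$, and all but $r$ columns of $B$ belong to
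\[
\cV:=\{v\ne0:\|v\|_0\le d,\ \|v_S\|_0\le t\}.
\]
For such a column and $J\in\cJ$, \eqref{eq:incoh} gives
\[
|v_J|^2\le2|P^\perp v_J|^2\le2(\|H_J\|+|\sigma^2-1|)\le42e_t(J).
\]
Deleting the column therefore leaves a parameter in
\[
\cG:=\big\{\|B\|_0\le d,\ |\sigma^2-1|\le\epsilon_\sigma,\ \|H_J\|\le62e_t(J)\text{ for all }J\in\cJ\big\}.
\]
Let $\phi_\Sigma$ be the density of $\N(0,\Sigma)$, and put
\[
F(Y):=\int_\cG\prod_i\phi_\Sigma(Y_i)\d\mu,\qquad F_v(Y):=\int_\cG\prod_i\phi_{\Sigma+vv^\top}(Y_i)\d\mu .
\]
Sum over the choice of the deleted column in $\sum_K\nu^{\otimes K}/K!$; this is the Mecke equation \cite{last2017}. Bounding the normalizing constant of the posterior below by $F(Y)$, we get
\begin{equation}\label{eq:mecke}
\Pi(\cG_3\cap\{K^+>r\}\mid Y)\le\int_\cV\frac{F_v(Y)}{F(Y)}\,\nu(\mathrm dv).
\end{equation}

\paragraph{Step 4: Reduction to one observation.}
Let $\cE_*$ be the event that $u^\top\widehat Hu\le C\sqrt{mL/n}\,|u|^2$ for all $m\le d$ and all $u=\Sigma_0^{-1/2}v$ with $\|v\|_0\le m$. For each $m$, these vectors form at most $p^m$ subspaces of dimension $m$. So $\P_0(\cE_*)\to1$ by (F1). The upper bound in \eqref{eq:rate} will follow from \eqref{eq:mecke} and
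\begin{equation}\label{eq:key}
\int_\cV\E_0\Big[1_{\cE_*}\frac{F_v(Y)}{F(Y)}\Big]\nu(\mathrm dv)\le Cp^{-\alpha}(L/n)^{1/4}.
\end{equation}

We have $F_v(Y)=\E_ZF(Y-vZ^\top)$ with $Z\sim\N(0,I_n)$. The function $F$, the event $\cE_*$ and the law $\P_0$ are invariant under $Y\mapsto YO$ for orthogonal $O\in\R^{n\times n}$. In \eqref{eq:key} we may therefore replace $Z$ by $(0,\dots,0,R)$, where $R^2\sim\chi_n^2$ is independent of $Y$.

Write $Y=(Y',y)$, where $y$ is the last observation. Let $\Pi'$ be the posterior given $Y'$ under the prior restricted to $\cG$, and let $f:=\int\phi_\Sigma\d\Pi'$. Note that $\Pi'$ is supported on $\cG$ for every value of $Y'$. The substitution $y=x+Rv$ gives the exact identity
\begin{equation}\label{eq:oneobs}
\E_0\Big[1_{\cE_*}\frac{F_v}{F}\Big]=\E_{Y',R}\,I(v),\qquad
I(v):=\int1_{\cE_*}(Y',x+Rv)\frac{\phi_{\Sigma_0}(x+Rv)}{f(x+Rv)}f(x)\d x .
\end{equation}

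Put $\bar\epsilon:=\sqrt{sL^2/n}$. By Assumption~\ref{as:dim}, $\bar\epsilon^2=o((nL)^{-1/2})$. On $\cG$, the matrix $H$ is the direct sum of $(\sigma^2-1)I$ and a block $H_J$ with $|J|\le s+d$. Hence $\|H\|\le C\bar\epsilon$ and $\|H\|_F^2\le Cd\bar\epsilon^2+p\epsilon_\sigma^2=o(1)$.

Let $G:=(I+H)^{-1}-I$ and $\bar G:=\int G\d\Pi'$. Using $\|G+H\|\le2\|H\|^2$ and $\Sigma^{-1}\preceq\sigma^{-2}I$, we obtain
\begin{equation}\label{eq:G}
\|\bar G\|\le C\bar\epsilon,\qquad\|\bar G\|_F=o(1),\qquad\|\bar G_J\|\le Ce_t(J)\ \ (J\in\cJ),\qquad P^\perp\bar GP^\perp\preceq2\epsilon_\sigma I .
\end{equation}
Let $\xi:=\Sigma_0^{-1/2}x$ and $u:=\Sigma_0^{-1/2}v$. By Jensen's inequality and $\log\det(I+G)=\tr G+o(1)$,
\[
\log\frac{\phi_{\Sigma_0}(x+Rv)}{f(x+Rv)}\le\tfrac12(\xi^\top\bar G\xi-\tr\bar G)+Ru^\top\bar G\xi+\tfrac12R^2u^\top\bar Gu+o(1).
\]
Under $f$, the vector $\xi$ has a mixture of laws $\N(0,I+H)$ with $\|H\|_F=o(1)$. Thus
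\[
\E_\xi\,\e^{2(\xi^\top\bar G\xi-\tr\bar G)}=1+o(1),\qquad \E_\xi\,\e^{4Ru^\top\bar G\xi}\le\e^{16R^2|\bar Gu|^2}.
\]
H\"older's inequality with exponents $2,4,4$ now gives
\begin{equation}\label{eq:holder}
I(v)\le C\,\P_\xi\big((Y',x+Rv)\in\cE_*\big)^{1/2}\exp\big\{R^2\big(\tfrac12u^\top\bar Gu+4|\bar Gu|^2\big)\big\}.
\end{equation}

\paragraph{Step 5: Proof of \eqref{eq:key}.}
We first bound the exponent in \eqref{eq:holder}. Let $h:=\sqrt{sp}$. Let $\cH$ be the union of $S$ and the set of rows of $\bar GP$ with squared norm greater than $\bar\epsilon^2/h$. This set depends only on $Y'$. Since $\|\bar GP\|_F^2\le C\bar\epsilon^2$, we have $|\cH|\le Ch$.

Let $v\in\cV$ have support $T$, and put
\[
m:=|T|,\qquad k:=|T\cap\cH|,\qquad J:=S\cup(T\cap\cH),\qquad u':=u_J=\Sigma_0^{-1/2}v_J .
\]
As $\|v_S\|_0\le k\wedge t$, \eqref{eq:incoh} gives $|v|^2\le2|u|^2$ and $|Pu|^2\le2M(k\wedge t)|u'|^2/s$. Write
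\[
u^\top\bar Gu=u^\top P^\perp\bar GP^\perp u+(2u'-Pu)^\top\bar G_JPu+2(u-u')^\top\bar GPu .
\]
By \eqref{eq:G}, the first term is at most $2\epsilon_\sigma|u|^2$. Because $(t+k)(k\wedge t)\le2tk$, the second term is at most
\[
Ce_t(J)\sqrt{(k\wedge t)/s}\,|u'|^2\le C\sqrt{\eta kL/n}\,|u'|^2.
\]
The vector $u-u'$ has at most $m$ nonzero entries, all outside $\cH$. So the third term is at most $2\bar\epsilon\sqrt{m/h}\,|u|^2$, where $\bar\epsilon^2/h=o(1/(nL))$. Finally $|\bar Gu|^2\le C\bar\epsilon^2|u|^2$. Together,
\begin{equation}\label{eq:loss}
\tfrac12u^\top\bar Gu+4|\bar Gu|^2\le\theta'|u'|^2+\theta|u|^2,\qquad
\theta':=C\sqrt{\frac{\eta kL}{n}},\quad\theta:=\sqrt{\frac m{nL}} .
\end{equation}
Both $\theta$ and $\theta'$ tend to zero uniformly over $m\le d$.

We next bound the probability in \eqref{eq:holder}. For $1\le m\le d$, define
\[
V_m:=C\sqrt{nmL}+2\sup_{a}\Big(n-\frac{|Y'^\top\Sigma_0^{-1/2}a|^2}{|a|^2}\Big)_+,\qquad N_m:=\frac{V_m}{\sqrt{nmL}},
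\]
where the supremum is over $a\ne0$ with $\|\Sigma_0^{1/2}a\|_0\le m$. Put $V_0=N_0=0$. By (F1) and a union bound, $\P_0(N_m>C+x)\le2\e^{-x^2mL/32}$ for $x\ge0$. Hence
\begin{equation}\label{eq:mgf}
\E_0\,\e^{bN_m}\le C\exp\{Cb+Cb^2/(mL)\},\qquad b\ge0 .
\end{equation}

If $(Y',x+Rv)\in\cE_*$, then $\{u^\top(\xi+Ru)\}^2\le V_m|u|^2/2$. This implies
\[
R^2|u|^2\le V_m+2(u^\top\xi)^2/|u|^2.
\]
Since $u^\top u'=|u'|^2$, the same holds with $(u',k)$ in place of $(u,m)$ when $k\ge1$. Put $A:=(R^2|u|^2-V_m)_+$ and $A':=(R^2|u'|^2-V_k)_+$. The Gaussian tail bound shows that the probability in \eqref{eq:holder} is at most $\e^{-(A\vee A')/8}\le\e^{-(A+A')/16}$. With \eqref{eq:loss}, this yields
\[
I(v)\le C\exp\{\theta'V_k+\theta V_m-A/64\}=C\exp\{C\sqrt\eta\,kLN_k+mN_m-A/64\}.
\]

We now integrate over $v$ and $R$. Since $V_m\ge64m$, we have $A/64\ge mR^2|v|^2/(2V_m)-m$. Also $g$ is bounded and $\E R^{-m}\le(2/n)^{m/2}$. Hence
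\[
\E_R\int_\cV\e^{-A/64}g_T(\mathrm dv)\le\Big(\frac{CV_m}{mn}\Big)^{m/2}\le C^m\e^{mN_m}(L/n)^{m/4}.
\]
Given $Y'$, these bounds depend on $T$ only through $(m,k)$. By \eqref{eq:wm}, the total weight of the supports with given $(m,k)$ is at most
\[
w_m\frac{(Ch)^kp^{m-k}}{k!\,(m-k)!}\le C^mp^{-\alpha}(h/p)^k\le C^mp^{-\alpha-k/(2M)} .
\]
Take the expectation over $Y'$, using the Cauchy--Schwarz inequality and \eqref{eq:mgf}. The left side of \eqref{eq:key} is at most
\[
p^{-\alpha}\sum_{m=1}^dC^m(L/n)^{m/4}\sum_{k=0}^mp^{k\{C\sqrt\eta-1/(2M)\}} .
\]
Choose $\eta_0$ so that $C\sqrt{\eta_0}\le1/(4M)$. The inner sum is then bounded, and the outer sum is $O((L/n)^{1/4})$. This proves \eqref{eq:key}.

\paragraph{Step 6: The lower bound.}
Summing over the deleted column as before gives
\begin{equation}\label{eq:lower}
(r+1)\,\Pi(K^+=r+1\mid Y)=\int_{\{K^+=r\}}\int\frac{\ell(\Sigma+vv^\top)}{\ell(\Sigma)}\,\nu(\mathrm dv)\d\Pi(\cdot\mid Y).
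\end{equation}
Let $a:=1/(2M)$ and $\beta_0:=(aL/n)^{1/4}$. For $j\notin S$ and $0\le\beta\le\beta_0$, let $\ell_j(\beta)$ be the likelihood ratio of variance $1+\beta^2$ to variance one for row $j$ of $Y$. Under variance $1+\beta^2$, its logarithm has mean at most $aL/4$ and variance at most $aL/2$. By a change of measure and Chebyshev's inequality, $\E_0[\ell_j(\beta)\wedge p^a]\ge1/2$. The variables
\[
U_j:=\beta_0^{-1}\int_0^{\beta_0}\{\ell_j(\beta)\wedge p^a\}\d\beta,\qquad j\notin S,
\]
are thus independent, lie in $[0,p^a]$ and have means in $[1/2,1]$. With probability tending to one, $\sum_{j\notin S}U_j\ge p/4$ and every row of $Y$ outside $S$ has mean square at most $2$. Since $dp^a=o(p)$, the sum remains at least $p/8$ after any $d$ terms are deleted.

For a parameter in $\cG_1$, keep in \eqref{eq:lower} only the columns with a single entry $\beta\in(0,\beta_0]$, placed in a row $j$ where both $B$ and $B_0$ vanish. For such a column the likelihood ratio is $\ell_j(\beta)$ with the baseline variance changed from one to $\sigma^2$. Differentiating in $\sigma^2$ shows that this changes its logarithm by at most $Cn\beta_0^2\epsilon_\sigma=o(1)$. The inner integral in \eqref{eq:lower} is therefore at least
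\[
w_1p\beta_0/C\ge p^{-\alpha}(L/n)^{1/4}/C.
\]
The upper bound gives $\Pi(\cG_1\cap\{K^+=r\}\mid Y)\to1$, and the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:over}}

\begin{proof}
Put $x:=(\alpha+s)/(\kappa+p)$, so that $p^{-M}/2\le x\le4s/p$. For $1\le i<s$, the ratio $w_{i+1}/w_i$ lies between $xi/s$ and $2x$. Together with Lemma~\ref{lem:weight}, this gives
\begin{equation}\label{eq:wx}
\e^{-s}w_1x^{m-1}\le w_m\le\widetilde w_m\le\e^{Cs}w_1x^{m-1},\qquad1\le m\le s .
\end{equation}
Let $d_*:=\|B_*\|_0$. By Lemma~\ref{lem:evidence}, we may use \eqref{eq:basic} with
\[
z:=(w_1/x)^{r+1}(x\rho)^{d_*}\e^{-C(s+L)}\ge\e^{-CsL}.
\]
Since $\mu(K^+\le r)\le(r+1)p^r$, Lemma~\ref{lem:test} shows that $\{K^+\le r\}\setminus\cN(C_1s)$ has vanishing posterior probability for $C_1$ large.

It remains to consider $\cF:=\{K^+\le r\}\cap\cN(C_1s)$. Take $s_1>2r$. On $\cF$, some unit vector in $\R^S$ is orthogonal to the columns of both $B_0$ and $X:=B_S$. Hence $|\sigma^2-1|\le\|H_S\|\le C\epsilon$. Thus $X$ is close, and all entries of $B$ outside $S$ lie in $I_0$.

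By \eqref{eq:close}, $X$ has exactly $r$ nonzero columns, and $Q$ is within $o(1)$ of an orthogonal matrix $O$. Then $\|X-B_0O\|_F=o(\sqrt\lambda)$, so \eqref{eq:sparsest} gives
\[
D:=\|X\|_0>d_0-\eta s\ge d_*+\eta s.
\]
Also $D\ge s/2$, and the set of all nonzero positions of $X$ is $(1/2)$-regular. There are at most $2^{rs}$ patterns for $X$. By \eqref{eq:wx} and Lemma~\ref{lem:volume}, each contributes at most $(w_1/x)^r(x\rho)^D\e^{CL+o(sL)}$ to $\mu(\cF)$. As $x\rho\le p^{-1/M}$,
\[
\frac{\mu(\cF)}z\le\frac{x}{w_1}(x\rho)^{\eta s}\e^{CL+o(sL)}\le\exp\Big\{-\frac{\eta sL}{2M}+CL+o(sL)\Big\}.
\]
This tends to zero if $s_1$ is large enough, and \eqref{eq:basic} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noadapt}}

\begin{proof}
Let $s\asymp n^{2/5}$ be the number of nonzero rows of $B'$. By splitting the sequence, it suffices to treat the cases $w_1\ge\e^{-s}$ and $w_1<\e^{-s}$ separately.

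Suppose that $w_1\ge\e^{-s}$, and put $y:=\alpha p/(\kappa+p)$. By \eqref{eq:ratio},
\[
p\ge\Lambda\ge\binom psw_s\ge\e^{-s}(y/s)^{s-1}.
\]
Since $L=o(s)$, this gives $y\le3s$. Hence \eqref{eq:hyper} holds, and Theorem~\ref{thm:over} shows that $\Pi(K^+=r\mid Y)\to0$ in probability under $B'$.

Suppose that $w_1<\e^{-s}$, and let $B_0=B''$. The parameters with $K^+=0$ and $1\le\sigma^2\le1+(np)^{-1/2}$ have $\|H\|_F\le Cn^{-1/3}$. By (F3), we may use \eqref{eq:basic} with $z=\exp(-Cn^{1/3})$.

Let $l:=\lfloor s/L^2\rfloor$, and divide $\{K^+=r\}$ into three parts according to the first column of $B$. In the first part this column has at most $l$ nonzero entries. By \eqref{eq:ratio}, the $\mu$-measure of this part is at most
\[
p^{r-1}w_1\sum_{m\le l}(2p^{M+1})^m\le\e^{-l}.
\]
In the second part the column has more than $l$ nonzero entries, and the squares of the first $l$ of them sum to at most $3$. By (F2), this part has $\mu$-measure at most $p^r\e^{-l}$.

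In the third part, some $l\times l$ principal submatrix of $\Sigma$ has norm greater than $3$. Let $\cE$ be the event that all $l\times l$ principal submatrices of $YY^\top/n$ have norm at most $2$. Since $lL=o(n)$ and $\|\Sigma_0\|\to1$, (F1) gives $\P_0(\cE)\to1$. On the third part, $\P_\Sigma(\cE)\le\P(\chi_n^2\le2n/3)\le\e^{-l}$.

Therefore $\Pi(K^+=r\mid Y)=O_\P(p^r\exp\{-l+Cn^{1/3}\})$, which tends to zero. Posterior probabilities are bounded, so in both cases their expectations tend to zero as well.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In this paper, we showed that the IBP and the CIBP with fixed hyperparameters recover the number of factors for typical sparse loading matrices, and we found the exact order of the posterior error probability. The CIBP suppresses small spurious columns by an additional factor $p^{-\alpha}$. It does not protect against a sparser factorization with too many columns. Such factorizations exist from rank three on, and they rule out adaptation by any sequence of hyperparameters of polynomial size.

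Our results assume a fixed rank, a common noise variance, nonzero eigenvalues of comparable size, and $s^2\log^5p=o(n)$. We do not know whether the last condition can be weakened to $s\log p=o(n)$. For $r\ge3$, the sufficient conditions in Theorems~\ref{thm:cons} and~\ref{thm:over} are not complementary, and the exact boundary between them remains to be found.

\end{document}
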